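# Inverse Portfolio Problem with Mean-Deviation Model: A Proof by Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grechuk and Zabarankin showed that an element of a convex set of bounded portfolio returns is mean-deviation optimal for some proper Schur convex deviation measure exactly when no feasible return with at least the same mean has smaller CVaR-deviation at every level, and that a mixture of CVaR-deviations then suffices. This note gives an elementary proof. The mixture is obtained by repeatedly halving the interval of levels, so that the Hahn–Banach theorem, the Riesz representation theorem, and dual representations of deviation measures are not needed. The original statement also requires the mixing measure to have total mass one, and an example shows that this requirement is false in general. It does hold for $n$ risky assets with bounded returns under any convex constraints that admit the risk-free portfolio. In that case $n$ CVaR-deviations suffice, whereas the earlier bound was $n+1$ for equiprobable scenarios.

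**Key Words:** inverse optimization, deviation measure, conditional value-at-risk, concave ordering, bisection.

## 1 Introduction

A model of portfolio selection is useful to an investor only if it measures risk as the investor perceives it. Markowitz [10] used standard deviation for everyone. The general deviation measures of Rockafellar et al. [13] leave room for individual preferences and lead to the problem

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi, \tag{1}$$

in which $\mathcal V$ collects the attainable returns and $\pi$ is a target mean. This freedom raises the question of how to choose $\mathcal D$. Grechuk and Zabarankin [6] proposed to infer it from a return $X^*$ that the investor already regards as optimal. Similar inverse problems were later studied for coherent risk measures [7] and for convex risk functions [9]. In related earlier work, Dentcheva and Ruszczyński [2] identified the Lagrange multipliers of Lorenz dominance constraints with rank dependent utility functions.

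The main theorem of [6] (Propositions 3 and 4 there) concerns a convex set $\mathcal V$ of bounded returns. It states that a proper Schur convex $\mathcal D$ making $X^*$ optimal exists if and only if $X^*$ is undominated in the sense of Definition 3 below, and that $\mathcal D$ can then be taken to be a mixture of conditional value-at-risk (CVaR) deviations. The proof in [6] is the only one known to us. Its necessity part relies on a dual representation of Schur convex deviation measures and on a bound for the representing functions, both from [4, 5]. Its sufficiency part finds a supporting functional in the space of continuous functions on $[0,1]$ and converts it into a measure by the Riesz theorem. One could instead apply a general minimax theorem [16] to the weakly compact set of probability measures on $[0,1]$, but that only moves the work into the cited results.

The proof given here uses none of these tools. Division by $1-\alpha$ turns CVaR-deviation into a continuous function of the level $\alpha$ on all of $[0,1]$, and necessity then follows from two comparisons in concave ordering. For sufficiency, unit weight is placed on $[0,1]$, and the weight of each interval is repeatedly divided between its halves. Every division is the choice of a single real number, and the mixture is read off from the resulting nested intervals. The division step goes back to Kneser's proof of the minimax theorem [8], and describing a measure by its dyadic weights is a standard device. Our contribution is to combine them so that the measure is constructed directly. Apart from elementary analysis, the only fact used without proof is that CVaR-deviations are deviation measures.

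One clause of [6, Proposition 4] has to be corrected. The mixing measure is asserted there to have total mass one, but the normalizing constant at the end of that proof can be infinite, and Example 1 shows that a solution of mass one need not exist. We prove the theorem with this normalization removed and nothing else weakened. For finitely many assets, we prove the normalized version too, with one term fewer than in [6, Proposition 9].

The note has five sections. Section 2 introduces the rescaled CVaR-deviation and relates it to concave ordering. Section 3 proves the main theorem and gives the counterexample. Section 4 treats finitely many assets. Section 5 concludes.

## 2 Deviation Measures

Random variables (r.v.'s) are elements of $\mathcal L^2(\Omega)$, where $\Omega$ is any probability space that carries a nonconstant r.v. Write $F_X$ for the distribution function of $X$ and $q_X(\beta)=\inf\{x\mid F_X(x)>\beta\}$ for its quantile function. The bounds $\inf X$ and $\sup X$ are essential ones, and $[x]_+=\max\{x,0\}$.

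**Definition 1** *(deviation measures [13]). A functional $\mathcal D:\mathcal L^2(\Omega)\to[0,\infty]$ is a* deviation measure *if it vanishes exactly on the constants and is positively homogeneous, subadditive, and lower semicontinuous. It is* proper *if it is finite at some nonconstant r.v.*

Such a functional is convex and is unaffected by adding a constant to its argument. The standard examples [13] needed here are the *CVaR-deviations*

$$\mathrm{CVaR}^\Delta_\alpha(X)=EX-\frac1\alpha\int_0^\alpha q_X(\beta)\,d\beta,\qquad 0<\alpha<1,$$

together with $\mathrm{CVaR}^\Delta_0(X)=EX-\inf X$ and $\mathrm{CVaR}^\Delta_1(X)=\sup X-EX$, in the notation of [6]. A *mixed CVaR-deviation* is

$$\mathcal D(X)=\int_{[0,1]}\mathrm{CVaR}^\Delta_\alpha(X)\,d\lambda(\alpha), \tag{2}$$

where $\lambda$ is a nonzero $\sigma$-finite Borel measure. We call it *normalized* if $\lambda([0,1])=1$. Every functional (2) is a deviation measure: lower semicontinuity follows from Fatou's lemma, and the other properties pass through the integral.

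### 2.1 Tail Gaps

**Definition 2** *(tail gap). For $0<\alpha<1$, let*

$$G_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1q_X(\beta)\,d\beta-\frac1\alpha\int_0^\alpha q_X(\beta)\,d\beta,$$

*and let $G_0(X)$ and $G_1(X)$ be the limits at the endpoints.*

The two averages tend to $EX$ and $\inf X$ as $\alpha\to0$, and to $\sup X$ and $EX$ as $\alpha\to1$. Since $EX=\int_0^1q_X(\beta)\,d\beta$, we obtain

$$G_\alpha=\frac{\mathrm{CVaR}^\Delta_\alpha}{1-\alpha}\quad\text{for }0\le\alpha<1,\qquad G_1=\mathrm{CVaR}^\Delta_1. \tag{3}$$

Thus each $G_\alpha$ is a deviation measure. By construction, $\alpha\mapsto G_\alpha(X)$ is a continuous map from $[0,1]$ to $[0,\infty]$, and $G_\alpha(X)\le\sup X-\inf X$.

### 2.2 Concave Ordering

Write $X\succcurlyeq_cY$ if $E[f(X)]\ge E[f(Y)]$ for all concave $f:\mathbb R\to\mathbb R$. This forces $EX=EY$. A deviation measure $\mathcal D$ is *Schur convex* if $\mathcal D(X)\le\mathcal D(Y)$ whenever $X\succcurlyeq_cY$. The next criterion and its proof are classical (see [3, 11]) and are included for completeness.

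**Proposition 1** *Let $EX=EY$. Then $X\succcurlyeq_cY$ if and only if $G_\alpha(X)\le G_\alpha(Y)$ for all $\alpha\in[0,1]$.*

**Proof** With equal means, the condition on $G_\alpha$ says that $\int_0^\alpha q_X\ge\int_0^\alpha q_Y$ for all $\alpha$. For any r.v. $Z$,

$$\int_0^\alpha\big(c-q_Z(\beta)\big)\,d\beta\le E[c-Z]_+,$$

with equality if $\alpha=F_Z(c)$, and also if $0<\alpha<1$ and $c=q_Z(\alpha)$. Taking $\alpha=F_X(c)$ for one direction and $c=q_Y(\alpha)$ for the other, we see that the condition is equivalent to $E[c-X]_+\le E[c-Y]_+$ for all $c\in\mathbb R$.

These inequalities follow from $X\succcurlyeq_cY$. Conversely, they give $E[f(X)]\ge E[f(Y)]$ when $f$ is a minimum of finitely many affine functions, because such an $f$ is an affine function minus a nonnegative combination of functions $[c-x]_+$. Every concave $f$ is a decreasing limit of such minima, and monotone convergence applies. □

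Consequently, all CVaR-deviations and their mixtures are Schur convex. Applying Proposition 1 to $X-EX$ and $\theta(Y-EY)$ also shows that, for every Schur convex deviation measure $\mathcal D$ and every $\theta>0$,

$$G_\alpha(X)\le\theta\,G_\alpha(Y)\ \text{ for all }\alpha\in[0,1]\quad\Longrightarrow\quad\mathcal D(X)\le\theta\,\mathcal D(Y). \tag{4}$$

## 3 Mean-Deviation Framework

### 3.1 Inverse Portfolio Problem

The following problem and definition are those of [6].

**Problem I** *Let $X^*$ belong to a convex set $\mathcal V$ of bounded r.v.'s. Find a proper Schur convex deviation measure $\mathcal D$ for which $X^*$ solves (1) with some $\pi$.*

**Definition 3** *(super-domination). Write $X\succ_sY$ if $\mathrm{CVaR}^\Delta_\alpha(X)<\mathrm{CVaR}^\Delta_\alpha(Y)$ for every $\alpha\in[0,1]$. Call $X^*\in\mathcal V$* undominated *if no $X\in\mathcal V$ satisfies both $EX\ge EX^*$ and $X\succ_sX^*$.*

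By (3), one may replace $\mathrm{CVaR}^\Delta_\alpha$ with $G_\alpha$ in this definition.

**Proposition 2** *For bounded $X$ and $Y$, the relation $X\succ_sY$ holds if and only if $\mathcal D(X)<\mathcal D(Y)$ for all proper Schur convex deviation measures $\mathcal D$.*

**Proof** For the "if" part, take $\mathcal D=G_\alpha$. Conversely, let $X\succ_sY$, so that $Y$ is nonconstant, and choose a nonconstant $Z$ with $\mathcal D(Z)<\infty$. By continuity on $[0,1]$, the ratio $G_\alpha(X)/G_\alpha(Y)$ is at most some $\theta\in(0,1)$, and $G_\alpha(Z)$ is bounded away from zero. The latter gives $G_\alpha(Y)\le M\,G_\alpha(Z)$ for some constant $M>0$. Now (4) yields $\mathcal D(X)\le\theta\,\mathcal D(Y)$ and $0<\mathcal D(Y)\le M\,\mathcal D(Z)<\infty$. □

### 3.2 Solution by Bisection

The construction needs only the two-function step of Kneser [8]. Proving such statements by connectedness is a familiar technique; see [15].

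**Proposition 3** *Let $f$ and $g$ be real-valued convex functions on a convex set $\mathcal K$, with $\max\{f,g\}\ge0$ on $\mathcal K$. Then there is $t\in[0,1]$ such that $h_t=tf+(1-t)g\ge0$ on $\mathcal K$.*

**Proof** Let $A$ consist of those $t\in[0,1]$ for which $h_t$ is negative at some point where $f\le g$. Define $B$ in the same way with $f\ge g$. Both sets are open in $[0,1]$, and the hypothesis gives $0\notin A$ and $1\notin B$.

Suppose that $t\in A\cap B$, with corresponding points $X$ and $Y$. Since $(f-g)(X)\le0\le(f-g)(Y)$, some $s\in[0,1]$ satisfies

$$sf(X)+(1-s)f(Y)=sg(X)+(1-s)g(Y).$$

The common value equals $sh_t(X)+(1-s)h_t(Y)<0$. By convexity, $f$ and $g$ are then both negative at $sX+(1-s)Y$, a contradiction. So $A$ and $B$ are disjoint. As $[0,1]$ is connected, some $t$ lies in neither. □

For a bounded r.v. $X$ and a nonempty closed set $I\subseteq[0,1]$, put

$$\delta_X(\alpha)=G_\alpha(X)-G_\alpha(X^*),\qquad m_I(X)=\max_{\alpha\in I}\delta_X(\alpha).$$

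Each $m_I$ is finite and convex, and $m_{I\cup J}=\max\{m_I,m_J\}$. Let $R$ be a real-valued convex function on a convex set $\mathcal K\subseteq\mathcal V$, and let $w\ge0$. Proposition 3, applied to $R+w\,m_I$ and $R+w\,m_J$, gives the *splitting rule*

$$R+w\,m_{I\cup J}\ge0\ \text{ on }\mathcal K\quad\Longrightarrow\quad R+w'm_I+w''m_J\ge0\ \text{ on }\mathcal K \tag{5}$$

for some $w',w''\ge0$ with $w'+w''=w$.

**Proposition 4** *(main theorem). Let $\mathcal V$ be a convex set of bounded r.v.'s, and let $X^*\in\mathcal V$. The following are equivalent:*

*(i) Problem I has a solution;*

*(ii) $X^*$ is undominated;*

*(iii) $X^*$ solves (1) with $\pi=EX^*$ for a mixed CVaR-deviation (2), not necessarily normalized, that is finite on all bounded r.v.'s.*

**Proof** The deviation measure in (iii) is proper and Schur convex, so (iii) implies (i). Proposition 2 shows that (i) implies (ii).

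Assume (ii), and let $\mathcal K=\{X\in\mathcal V\mid EX\ge EX^*\}$. Then $m_{[0,1]}\ge0$ on $\mathcal K$. Starting from this inequality, proceed in rounds. In each round, use (5) to replace the current intervals, one at a time, by their two closed halves, with $R$ equal to the sum of the other terms. After $k$ rounds,

$$\sum_{j=1}^{2^k}w_{kj}\,m_{I_{kj}}\ge0\ \text{ on }\mathcal K,\qquad I_{kj}=\big[(j-1)2^{-k},\,j2^{-k}\big], \tag{6}$$

where the weights are nonnegative and sum to one.

Cut $[0,1)$ into consecutive half-open pieces of lengths $w_{k1},\dots,w_{k2^k}$, and set $I_k(u)=I_{kj}$ for $u$ in the $j$th piece. The next round divides the weight of each interval between its halves, so $I_{k+1}(u)\subset I_k(u)$. These intervals shrink to a point $a(u)$. The function $a$ is nondecreasing and hence measurable.

For $X\in\mathcal K$, inequality (6) reads $\int_0^1m_{I_k(u)}(X)\,du\ge0$. Since $\delta_X$ is uniformly continuous, the integrand converges uniformly to $\delta_X(a(u))$. Therefore $\mathcal D(X)\ge\mathcal D(X^*)$ for all $X\in\mathcal K$, where

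$$\mathcal D(X)=\int_0^1G_{a(u)}(X)\,du\le\sup X-\inf X.$$

Let $\mu$ be the distribution of $a$ under Lebesgue measure. By (3), $\mathcal D$ has the form (2) with $d\lambda=d\mu/(1-\alpha)$ on $[0,1)$ and $\lambda(\{1\})=\mu(\{1\})$. This proves (iii). □

**Remark 1** *The most conservative solution, found in [6, Proposition 6], also comes from (4). If $X^*$ is nonconstant and undominated, then $\mathcal D^*(X)=\sup_\alpha G_\alpha(X)/G_\alpha(X^*)$ is a Schur convex deviation measure with $\mathcal D^*\ge1=\mathcal D^*(X^*)$ on $\mathcal K$. By (4), every Schur convex deviation measure with $\mathcal D(X^*)=1$ satisfies $\mathcal D\le\mathcal D^*$.*

### 3.3 Normalization

Positive multiples of $\mathcal D$ have the same minimizers, so a finite $\lambda$ can always be normalized. The next example, which plays no part in the proof above, shows that infinite mass may be unavoidable.

**Example 1** *Let $\Omega=(0,1)$ with Lebesgue measure, let $\mathcal N$ be the cone of bounded nondecreasing functions on $\Omega$, and put*

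$$\mathcal D_0(X)=\int_0^1G_\alpha(X)\,d\alpha,\qquad\mathcal V=\{X\in\mathcal N\mid\mathcal D_0(X)=EX\},\qquad X^*(\omega)=\omega.$$

*Then $\mathcal V$ is convex and contains the risk-free return $0$, and $X^*\in\mathcal V$ is undominated. However, no normalized mixed CVaR-deviation solves Problem I.*

**Detail.** For $X\in\mathcal N$, we have $q_X=X$ almost everywhere. Hence every mixed CVaR-deviation, including $\mathcal D_0$, is additive on $\mathcal N$, and $\mathcal V$ is convex. Since $G_\alpha(X^*)=1/2=EX^*$ for all $\alpha$, the return $X^*$ lies in $\mathcal V$. It solves (1) with $\mathcal D_0$ and $\pi=1/2$, so it is undominated.

Suppose that a normalized $\mathcal D$ of the form (2) solves Problem I. Any nonconstant $Y\in\mathcal N$ can be scaled by a positive factor and shifted to become an element of $\mathcal V$ with mean $1/2$. Thus $\mathcal D\ge c\,\mathcal D_0$ on $\mathcal N$, where $c=2\mathcal D(X^*)>0$, with equality at $X^*$. For $0<\epsilon<1$, both $Y_\epsilon=[X^*-1+\epsilon]_+$ and $X^*-Y_\epsilon$ lie in $\mathcal N$. Additivity therefore forces $\mathcal D(Y_\epsilon)=c\,\mathcal D_0(Y_\epsilon)$.

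For $\alpha<1$, we have $\mathrm{CVaR}^\Delta_\alpha(Y_\epsilon)\le EY_\epsilon=\epsilon^2/2$, with equality when $\alpha\le1-\epsilon$. Moreover, $\mathrm{CVaR}^\Delta_1(Y_\epsilon)=\epsilon-\epsilon^2/2$ and $G_\alpha(Y_\epsilon)\le\epsilon$. Hence, as $\epsilon\to0$,

$$\lambda(\{1\})\,\epsilon=\frac c2\,\epsilon^2\ln\frac1\epsilon+O(\epsilon^2).$$

Dividing by $\epsilon$ gives $\lambda(\{1\})=0$. Dividing by $\epsilon^2$ then gives a contradiction. □

## 4 Application to Portfolios of Finitely Many Assets

Let $r_0$ be a constant risk-free return, and let $r_1,\dots,r_n$, $n\ge1$, be bounded r.v.'s. In this section, $\mathcal V$ is any convex set such that

$$r_0\in\mathcal V\subseteq\Big\{\sum_{j=0}^nx_jr_j\ \Big|\ \sum_{j=0}^nx_j=1\Big\}. \tag{7}$$

Finitely many applications of (5) now suffice. The levels are selected by Helly's theorem, following an idea of Bohnenblust, Karlin, and Shapley [1] for convex games.

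Helly's theorem states that if finitely many convex sets in dimension $d$ have no common point, then some $d+1$ or fewer of them have none. We recall Radon's proof [12]. Take a minimal subfamily with no common point, and for each member choose a point lying in all the other members. If there were $d+2$ or more such points, an affine dependence would divide them into two groups with intersecting convex hulls. Every member contains one of these hulls, which is a contradiction.

**Proposition 5** *Let $\mathcal V$ be a convex set satisfying (7), and let $X^*\in\mathcal V$ be undominated. Then $X^*$ solves (1) with $\pi=EX^*$ and*

$$\mathcal D=\sum_{i=1}^n\lambda_i\,\mathrm{CVaR}^\Delta_{a_i}$$

*for some $a_i\in[0,1]$ and $\lambda_i\ge0$ with $\sum_{i=1}^n\lambda_i=1$. If $\Omega$ consists of $T\ge2$ equiprobable scenarios, the $a_i$ can be taken from $\{1/T,\dots,(T-1)/T\}$, so that at most $\min\{n,T-1\}$ terms are needed.*

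**Proof** A constant $X^*$ is optimal for every deviation measure, so let $X^*$ be nonconstant. Then $r_0\succ_sX^*$, which forces $EX^*>r_0$. Any $X\in\mathcal V$ with $EX>EX^*$ can be mixed with $r_0$ to have mean $EX^*$, and this increases no deviation measure. It is therefore enough to make $X^*$ optimal on $\mathcal K_0=\{X\in\mathcal V\mid EX=EX^*\}$, a convex set of dimension at most $n-1$.

For each $k$, the convex sets $\{X\in\mathcal K_0\mid m_{I_{kj}}(X)<0\}$, $1\le j\le2^k$, have no common point. By Helly's theorem, some $n$ of them, with repetitions allowed, have none. Along a subsequence of $k$, the corresponding intervals converge to points $a_1,\dots,a_n$. If some $X\in\mathcal K_0$ had $\delta_X(a_i)<0$ for all $i$, then by continuity it would eventually belong to all $n$ selected sets. Thus

$$m_{\{a_1,\dots,a_n\}}\ge0\ \text{ on }\mathcal K_0. \tag{8}$$

Splitting off one point at a time by (5) gives weights $w_i\ge0$ of sum one such that $X^*$ minimizes $\sum_iw_iG_{a_i}$ on $\mathcal K_0$. By (3), a positive multiple of this finite sum has the required form.

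In the scenario model, the function $\alpha(1-\alpha)\delta_X(\alpha)$ vanishes at $0$ and $1$ and is affine between consecutive points $j/T$. If it is negative at $1/T,\dots,(T-1)/T$, then it is at most $-\epsilon\,\alpha(1-\alpha)$ for some $\epsilon>0$, and so $X\succ_sX^*$. Hence the $T-1$ convex sets $\{X\in\mathcal K_0\mid\delta_X(j/T)<0\}$, $1\le j\le T-1$, have no common point. Helly's theorem gives (8) with every $a_i$ among these levels, and the argument ends as before. □

## 5 Conclusions

For a convex set of bounded returns, the existence theorem of [6] follows from two elementary implications. The comparison (4) shows that an optimal portfolio is undominated. The splitting rule (5), applied to successive halves of $[0,1]$, produces a mixed CVaR-deviation for which a given undominated portfolio is optimal. The mixing measure cannot always have finite mass. For $n$ risky assets with bounded returns and convex constraints that admit the risk-free portfolio, the same rule and Helly's theorem yield a convex combination of at most $n$ CVaR-deviations.
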